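# On the Number of Inverse Solutions for Preference-Based Reductions in Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences change an argumentation framework by removing or reversing attacks. For four standard reductions, Zaninotto, Yun, Oren and Vesic showed how to decide in polynomial time whether some total order, with ties allowed, makes a given labelling complete. We determine how far this extends from the existence of such orders to their number. Assuming P ≠ NP, the best approximation factor achievable in polynomial time on $n$ arguments is $2^{\Theta(n)}$ for Reductions 2 and 3, and $2^{\Theta(n\log n)}$ for Reductions 1 and 4. For Reduction 4 (attack removal) and every $\varepsilon>0$, it is NP-hard to distinguish instances with at most $(n!)^{\varepsilon}$ solutions from instances with at least $(n!)^{1-\varepsilon}$. Unless NP = RP, none of the four reductions admits an efficient approximately uniform sampler of solutions.

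## 1 Introduction

In preference-based argumentation, an order on the arguments decides which attacks succeed (Amgoud and Cayrol, 2002; Kaci et al., 2018). The inverse problem starts from a framework and an observed labelling, and asks for an order that explains the labelling. Zaninotto et al. (2026) proved that, under the complete semantics, the existence of such an order can be decided in polynomial time for four reductions.

The main motivation for this problem is preference elicitation, where existence is only the first question. An observation that leaves few orders possible says much about the reasoner, while one that leaves most orders possible says little. The number of solutions is also, up to normalisation, the likelihood of the observation under a uniform prior on orders. Zaninotto et al. suggest in their conclusions that their approach helps to tell when a labelling essentially determines the preferences and when it admits many. We show how much of this can be done efficiently.

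There is reason to expect a positive answer. The linear extensions of a partial order can be counted to any relative accuracy in randomised polynomial time (Dyer et al., 1991), and within a factor $2^{O(n)}$ deterministically (Kahn and Kim, 1995). We find that the first result fails for all four reductions, and that the second survives for exactly two, under the usual complexity assumptions. The table gives the approximation factors for the number of solutions on $n$ arguments. Here $c_1,c_2,c_3$ are positive constants and $\varepsilon>0$ is arbitrary.

| Reduction | NP-hard within | Polynomial time within |
|---|---|---|
| 1: reflection | $n^{c_1n}$ | $(n!)^{1/2+o(1)}$ |
| 2: weak removal | $2^{c_2n}$ | $2^{c_3n}$ |
| 3: reflection and weak removal | $2^{c_2n}$ | $2^{c_3n}$ |
| 4: removal | $(n!)^{1/2-\varepsilon}$ | $(n!)^{1/2+o(1)}$ |

Our contributions are the following.

1. We prove lower bounds on approximate counting for all four reductions, on connected frameworks with $O(n)$ attacks and no self-attacks. For Reduction 4, they show that an estimate using only the answer to the existence question is optimal up to $o(1)$ in the exponent.
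2. We give a deterministic algorithm for Reductions 2 and 3 on arbitrary frameworks. It matches the lower bound up to the constant in the exponent.
3. We show that approximately uniform sampling of solutions is intractable for all four reductions, unless NP = RP.

Section 2 fixes definitions and states the known results that we use. Section 3 treats the reductions in turn. Section 4 discusses related and future work, and Section 5 concludes.

## 2 Background

An *argumentation framework* is a finite directed graph $\mathcal F=(\mathcal A,\mathcal C)$ of arguments and attacks (Dung, 1995). We write $n=|\mathcal A|$, and logarithms are to base 2.

**Definition 1 (Complete labelling).** A labelling $l$ partitions $\mathcal A$ into sets $I,O,U$ of arguments labelled **in**, **out** and **undec**. It is *complete* if an argument is **in** exactly when all its attackers are **out**, and **out** exactly when one of its attackers is **in** (Caminada, 2006).

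By an *order* we mean a total preorder $\succeq$, with strict part $\succ$ and tie relation $\simeq$. Ties are thus allowed, as they are in the examples and proofs of Zaninotto et al.

**Definition 2 (Reductions).** The $i$-th reduction of $\mathcal F$ by $\succeq$ is $(\mathcal A,\mathcal C_i)$, where

- $(a,b)\in\mathcal C_1$ iff either $(a,b)\in\mathcal C$ and $a\succeq b$, or $(b,a)\in\mathcal C$ and $a\succ b$;
- $(a,b)\in\mathcal C_2$ iff $(a,b)\in\mathcal C$ and either $a\succeq b$ or $(b,a)\notin\mathcal C$;
- $\mathcal C_3=\mathcal C_1\cup\mathcal C_2$;
- $(a,b)\in\mathcal C_4$ iff $(a,b)\in\mathcal C$ and $a\succeq b$.

**Definition 3 (Solution).** For a connected framework, a *solution* of $(\mathcal F,l)$ under Reduction $i$ is an order for which $l$ is complete in $(\mathcal A,\mathcal C_i)$. In general, a solution consists of one such order for each connected component. The number of solutions is $N_i(\mathcal F,l)$, or simply $N_i$.

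**Example 1.** Let $a$ and $b$ attack each other. Under each reduction, labelling both **undec** leaves the single solution $a\simeq b$. Labelling $a$ **in** and $b$ **out** leaves the two solutions $a\succ b$ and $a\simeq b$.

An algorithm *approximates $N_i$ within a factor $f$* if its output lies between $N_i/f$ and $fN_i$.

An order is determined by a linear order refining it, together with one bit for each consecutive pair. Hence $N_i\le 2^nn!$. Zaninotto et al. decide whether $N_i=0$ in polynomial time, and answering $0$ or $\sqrt{2^nn!}$ accordingly gives the factor $(n!)^{1/2+o(1)}$ for every reduction.

We use three known results.

**(K1) Hook formula** (Knuth, 1998, Section 5.1.4). In a rooted forest on $n$ nodes, let $s(v)$ count the descendants of $v$, including $v$. Exactly $n!/\prod_v s(v)$ linear orders place every parent before its children.

**(K2) Cubic graphs** (Alimonti and Kann, 2000, with the PCP theorem of Arora et al., 1998). There is $\gamma>0$ such that, given a cubic graph on $g$ vertices and an integer $b$, it is NP-hard to distinguish an optimum of at most $b$ from an optimum of at least $b+\gamma g$. This holds for the minimum size of a vertex cover, and for the minimum number of edges left uncut by a bipartition.

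**(K3) Hypergraphs** (Dinur et al., 2005). For every $\delta>0$ there is $p$ for which the following is NP-hard. Given a $p$-uniform hypergraph whose vertex weights sum to 1, distinguish the case that some vertex cover has weight at most $\delta$ from the case that all have weight at least $1-\delta$.

## 3 Counting Solutions for Preference-Based Reductions

Our three hardness proofs share a format. From a sufficiently large instance of (K2) or (K3), we build a solvable instance $(\mathcal F,l)$ that is connected, has $O(n)$ attacks and has no self-attacks. From each solution we read off, in polynomial time, a bipartition or some vertex covers. The solution is *informative* if what we read off proves that the source is not a no-instance. We then give explicit numbers $\alpha>\beta$ with two properties:

- a yes-instance yields at least $\alpha$ solutions;
- every instance yields at most $\beta$ uninformative solutions.

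A no-instance therefore yields at most $\beta$ solutions, and approximation within any factor below $\sqrt{\alpha/\beta}$ is NP-hard.

### 3.1 Reduction 1: Attack reflection

When all arguments are **undec**, the most preferred ones must include a directed cycle. We let the choice of this cycle encode a bipartition.

**Proposition 1.** *There is $c_1>0$ such that approximating $N_1$ within $n^{c_1n}$ is NP-hard, even when every argument is labelled* **undec**.

*Proof.* Take an instance of the bipartition problem in (K2), with vertices $1,\dots,g$, and put $L=g$.

**Step 1: Construction.** Create *junctions* $j_1,\dots,j_g$, indexed cyclically. For each vertex $v$ and each $\sigma\in\{0,1\}$, add a directed path from $j_v$ to $j_{v+1}$ with $3L$ inner arguments, called *route* $\sigma$ of $v$. Divide these arguments into three consecutive *rails* of length $L$, one for each edge at $v$.

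For each edge $uv$ and each $\sigma$, take the two rails belonging to $uv$ on route $\sigma$ of $u$ and of $v$. Add $L$ *rungs*, the $i$-th being attacked by the $i$-th argument of both rails. The first rung is also attacked by $j_1$. The two rails and the rungs form a *ladder* with $L$ layers of three arguments. Only its layers $1$ and $L$ have neighbours outside it. In total, $n=9g^2+g$.

Rungs attack nothing. So a directed cycle $Z$ passes through all junctions and chooses one route for each vertex, which defines a bipartition. The number $u(Z)$ of ladders disjoint from $Z$ equals the number of uncut edges. The number $n'=n-|Z|$ is the same for all $Z$. An order is a solution exactly when every argument has an attacker in the reduction.

**Step 2: Many solutions from a good bipartition.** Fix $Z$ and make it the top tie class. Below it, order the other arguments strictly, in four successive blocks:

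1. the first rungs of the ladders disjoint from $Z$;
2. one fixed rail of each such ladder, each rail decreasing along its attacks;
3. all other rungs;
4. all other rail arguments.

Arguments of $Z$ are attacked within $Z$, and block 1 is attacked by $j_1$. In block 2, the first argument of a rail receives a reflected attack from its rung, and the others are attacked by their predecessors. Block 3 is attacked from $Z$ or block 2. Block 4 receives reflected attacks from the rungs. All these orders are therefore solutions.

The product of the factorials of the four block sizes is at least $n'!/4^n$. A yes-instance thus has at least
$$\alpha=\frac{n'!}{4^n(L!)^{b}}$$
solutions.

**Step 3: Few uninformative solutions.** Given a solution, choose an attacker $\pi(a)$ in the reduction for every argument $a$. Then $\pi(a)$ is adjacent to $a$ in $\mathcal F$, and $\pi(a)\succeq a$. A cycle of $\pi$ consists of tied arguments, so it uses only original attacks and is a directed cycle of $\mathcal F$.

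Iterating $\pi$ from a top argument shows that the top class contains a directed cycle. Let $Z$ be the one that uses route 0 whenever that route lies in the top class. The solution is informative if $u(Z)<b+\gamma g$.

Consider a ladder disjoint from $Z$. It contains no directed cycle, so iterating $\pi$ from any of its arguments gives a simple path that leaves it from layer 1 or layer $L$. Let $i$ be the largest layer containing an argument whose path first leaves from layer 1, with $i=0$ if there is none. That path has at least $i$ arguments in the ladder. If $i<L$, a path from layer $i+1$ first leaves from layer $L$ and has at least $L-i$ arguments in the ladder. The two paths are disjoint inside the ladder, and preference is monotone along each. The factorials of their sizes have product at least $i!(L-i)!\ge L!/2^L$.

There are at most $2^n$ choices for $Z$, and at most $3^n$ for the values of $\pi$ on ladders. These choices determine the paths. The solution is then determined by at most $n$ tie bits and a linear order of $\mathcal A\setminus Z$, which we may choose to respect all the paths. There are at most $2^nn'!/(L!)^{u(Z)}$ such linear orders. Hence at most
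$$\beta=\frac{24^n\,n'!}{(L!)^{b+\gamma g}}$$
solutions are uninformative. Finally, $\alpha/\beta=(g!)^{\gamma g}/96^n=n^{\Omega(n)}$. ∎

### 3.2 Reductions 2 and 3: Weak removal, without and with reflection

We first prove the lower bound, and then show that it is attained.

**Proposition 2.** *There is $c_2>0$ such that approximating $N_2$ or $N_3$ within $2^{c_2n}$ is NP-hard, even when no argument is labelled* **undec**.

*Proof.* Take a vertex cover instance of (K2), and fix an integer constant $M\ge2$ with $M^\gamma\ge64$. Each vertex becomes an **in** argument. Each edge becomes $M$ **out** arguments, each in mutual attack with both endpoints. To make the framework connected, add one **out** argument attacked one-way by all vertices. Thus $n=g+3gM/2+1$.

Under either reduction, an order is a solution exactly when every copy of an edge has an endpoint at least as preferred as itself.

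We need to count orders more precisely than within $2^n$. Give the arguments independent uniform values $x_a\in\{1,\dots,j\}$, with larger values preferred. An order with $m$ classes is induced by $\binom jm$ assignments, and $\sum_j\binom jm2^{-j-1}=1$. So every set $\mathcal S$ of orders satisfies
$$|\mathcal S|=\sum_{j\ge1}2^{-j-1}j^n\,\Pr\nolimits_j[x\text{ induces an order in }\mathcal S].\tag{1}$$
Let $\Phi=\sum_j2^{-j-1}j^n\ge n!$ be the number of all orders. Given the values of the vertices, $x$ induces a solution with probability $\prod_{uv}(\max(x_u,x_v)/j)^M$, where the product runs over the edges.

Suppose there is a cover of size at most $b$. With probability at least $M^{-b}$, all its vertices have value at least $(1-1/M)j$. In that event, the product is at least $(1-1/M)^{3gM/2}\ge8^{-g}$. By (1), there are at least $\alpha=\Phi\,8^{-g}M^{-b}$ solutions.

Conversely, given a solution, select the more preferred endpoint of each edge, breaking ties by index. The selected vertices form a cover $S$, and the solution is informative if $|S|<b+\gamma g$.

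Each vertex of $S$ is selected by a different edge. So for fixed $S$ and $j\ge M$, the probability of a solution with cover $S$ is at most
$$\prod_{v\in S}\mathbb E\,(x_v/j)^M\le\Big(\frac1{M+1}+\frac1j\Big)^{|S|}\le 2^gM^{-|S|}.$$
The terms of (1) with $j<M$ contribute at most $M^n$. Summing over the at most $2^g$ sets $S$, and taking $g$ large, we find at most $\beta=2\Phi\,4^gM^{-b-\gamma g}$ uninformative solutions. Hence $\alpha/\beta\ge2^{g-1}=2^{\Omega(n)}$. ∎

For the algorithm, fix $i\in\{2,3\}$ and write $N=N_i$. Since $N$ is a product over components, we may assume that $\mathcal F$ is connected and $n\ge2$.

Every attack survives in at least one direction. So $N=0$ if there is an attack within $I$ or between $I$ and $U$, and we assume that there is none. An order is then a solution exactly when, in the reduction, each **out** argument has an **in** attacker and each **undec** argument has an **undec** attacker.

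**Definition 4 (Support graph).** Put $K(v)=I$ for $v\in O$, and $K(v)=U$ for $v\in U$. An argument $v$ is *free* if $v\in I$, or if it has an attacker $u\in K(v)$ with $u=v$ or $(v,u)\notin\mathcal C$. Otherwise it is *needy*.

A *supporter* of a needy argument $v$ is an argument $u\in K(v)$ that is in mutual attack with $v$ or, for Reduction 3 only, is attacked by $v$. The *support graph* $H$ is the undirected graph on $\mathcal A$ that joins each needy argument to its supporters.

Free arguments impose no condition on the order. If a supporter of $v$ is needy, then both arguments are **undec**, their attack is mutual, and each supports the other. So the neighbours of a needy argument in $H$ are exactly its supporters. Definition 2 now gives two facts.

- **(Nec)** In a solution, every needy $v$ has a neighbour $u\succeq v$.
- **(Suf)** An order is a solution if every needy $v$ has a neighbour $u\succ v$ or a needy neighbour $u\simeq v$.

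In particular, $N=0$ if some needy argument is isolated in $H$. We assume from now on that none is.

**Definition 5 (Support forest).** A *support forest* is a rooted spanning forest $T$ of $H$ in which every free argument is a root. If $T$ has $r$ needy roots and subtree sizes $s(v)$, its *cost* is
$$r\log n+\sum_v\log s(v).$$
The minimum cost is denoted by $\mathrm{OPT}$.

The next result says that a single forest accounts for the number of solutions up to a factor $2^{O(n)}$, although there may be $n^{\Theta(n)}$ forests.

**Proposition 3.** $\;n!\,2^{-\mathrm{OPT}}\le N\le n!\,2^{-\mathrm{OPT}+O(n)}$.

*Proof.* For the lower bound, take an optimal forest. If a needy root has no child, attach it as a leaf to a neighbour. Its new ancestors have distinct subtree sizes, so $\prod_v s(v)$ grows by a factor of at most $\prod_{s=1}^{n-1}(s+1)/s=n$. Since $r$ drops by one, the cost does not increase. We may thus assume that every needy root has a child, which is necessarily needy.

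Merge each needy root with one child. Each linear order placing parents first in the resulting forest gives a solution by (Suf), with the merged pairs tied. By (K1),
$$N\ge\frac{(n-r)!}{\prod_vs(v)}\ge n!\,2^{-\mathrm{OPT}}.$$

For the upper bound, we assign to every solution one of $2^{O(n)}$ types, and count the solutions of each type.

**Step 1: Ties.** Fix a solution. A *cluster* is a connected component of the subgraph of $H$ induced by a tie class. It is *closed* if all its members are needy and none has a strictly preferred neighbour. By (Nec), a closed cluster has at least two members. Distinct closed clusters are not adjacent, so they can be recovered as the components of $H[Y]$, where $Y$ is their union. Let $r$ be their number.

List the arguments from most to least preferred, cluster by cluster, traversing each cluster breadth-first. In a cluster that is not closed, start from an argument that is free or has a strictly preferred neighbour. The only needy arguments without an earlier neighbour are then the first members of the closed clusters.

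Call a support forest *compatible* if these $r$ arguments are its needy roots and every parent is earlier than its children. Such forests exist. In any of them, each closed cluster lies in the tree rooted at its first member.

**Step 2: A forest with few alternatives.** For a compatible forest and $j\ge0$, put $D_j=\{v:s(v)\ge2^j\}$. This set is closed under taking parents. Choose a compatible forest $T$ that minimises $(|D_1|,|D_2|,\dots)$ lexicographically, and write $\pi$ for its parent function.

Let $B_j$ consist of the non-roots in $D_j$ that have exactly one earlier neighbour in $D_j$. That neighbour is their parent. Put $E_j=D_j\setminus B_j$. We claim that
$$|E_j|\le n/2^j.\tag{2}$$

This is trivial for $j=0$, so let $j\ge1$. Suppose that $u\in D_j$ has no child in $B_j$. Then we can move each of its children in $D_j$ to another earlier neighbour in $D_j$. The new forest is compatible. Subtrees of arguments outside $D_j$ do not change, so none of $D_1,\dots,D_j$ gains a member. By minimality, $u$ must remain in $D_j$.

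It follows that $u$, together with the subtrees of its children outside $D_j$, comprises at least $2^j$ arguments. These sets are disjoint for different $u$. So all but at most $n/2^j$ members of $D_j$ have a child in $B_j$. This gives $|B_j|\ge|D_j|-n/2^j$, which is (2).

**Step 3: There are few types.** The *type* of the solution consists of $Y$ and the sequence $(D_j,E_j)_{0\le j\le\log n}$. We have $D_0=\mathcal A$, and we show how to describe $D_{j+1}$ given $D_j$ and $E_j$.

Every edge of $H[B_j]$ joins its later endpoint to that endpoint's parent. So $H[B_j]$ is a subforest of $T$. As $D_{j+1}$ is closed under parents, it meets each component of $H[B_j]$ in a subtree or not at all. A subtree of a known tree is determined by its vertices of degree at most one. Hence $B_j\cap D_{j+1}$ is determined by the set $W_j$ of vertices of degree at most one in $H[B_j\cap D_{j+1}]$.

A childless vertex of this last forest either has no child in $D_{j+1}$ or has a child in $E_j$. There are at most $n/2^{j+1}$ of the first kind, because their subtrees in $T$ are disjoint. There are at most $n/2^j$ of the second kind, by (2). Every other member of $W_j$ is the top of a component, and each component contains a childless vertex. Thus $|W_j|\le3n/2^j$.

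The type is therefore determined by $Y$ and, for each $j$, by the three sets $E_j$, $W_j$ and $E_j\cap D_{j+1}$. Each of these three has size at most $3n/2^j$, which leaves $2^{O((j+1)n/2^j)}$ possibilities. The exponents sum to $O(n)$, so there are $2^{O(n)}$ types.

**Step 4: Solutions of one type.** Fix a type that occurs. It determines $r$ and the numbers $k_v=\lfloor\log s(v)\rfloor$. Call $v$ *exceptional* if $v\in E_{k_v}$. All roots are exceptional, and (2) gives
$$\sum_{v\text{ exceptional}}k_v\le\sum_j jn/2^j\le2n.\tag{3}$$

For a solution of this type, let $\rho(v)\in\{1,\dots,n\}$ be the position of the tie class of $v$, counted from the top. Record

1. the value of $\rho$ on each closed cluster;
2. the value $\rho(v)$ for each exceptional $v\notin Y$;
3. the difference $d(v)=\rho(v)-\rho(\pi(v))\ge0$ for each remaining $v$.

This record determines the solution. For $v$ as in item 3, every neighbour $u\in D_{k_v}$ satisfies $\rho(v)\le d(v)+\rho(u)$, with equality for $u=\pi(v)$. Following parents always leads to an argument covered by item 1 or 2. So $\rho(v)$ is the minimum, over walks of such steps $v\to u$ that end at an argument covered by item 1 or 2, of the accumulated differences plus the final recorded value.

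To count records, put $a_v=2n/2^{k_v}\ge2$. Summing differences along the paths to the roots shows that $\sum_v 2^{k_v}d(v)\le\sum_v s(v)d(v)\le n^2$. The number of possibilities for item 3 is therefore at most
$$\sum_{d\ge0}e^{\,n-\sum_v2^{k_v}d(v)/n}=e^n\prod_v\big(1-e^{-2^{k_v}/n}\big)^{-1}\le e^n\prod_va_v,$$
where $v$ ranges over the arguments in that item.

Each argument in item 2 has $n\le a_v2^{k_v}$ possibilities. By (3), the extra factors $2^{k_v}$ multiply to at most $4^n$.

For item 1, take two members $v,w$ of a closed cluster, and suppose that its tree has $m$ arguments. The number of possibilities is
$$n=a_va_w2^{k_v+k_w}/(4n)\le a_va_w4^m/n.$$
Different closed clusters lie in different trees, so the factors $4^m$ also multiply to at most $4^n$.

In all, the number of solutions of this type is at most
$$(16e)^n\,n^{-r}\prod_{v\in\mathcal A}a_v=2^{O(n)}\,n!\;2^{-r\log n-\sum_vk_v}.$$
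Since $r\log n+\sum_vk_v\ge\operatorname{cost}(T)-n\ge\mathrm{OPT}-n$, summing over the types completes the proof. ∎

**Example 2.** Let $\mathcal F$ be a path of mutual attacks with all arguments **undec**. Every argument is needy. A best tree on $m$ consecutive arguments costs $\log n+m\log m\pm O(m)$, and the cost per argument is minimised, up to an additive constant, at $m\approx\log n$. Hence $N=n!\,(\log n)^{-n}\,2^{\pm O(n)}$.

The example suggests that trees of logarithmic size suffice. We use this to estimate $\mathrm{OPT}$ by linear programming.

**Proposition 4.** *The value $\mathrm{OPT}$ can be approximated within an additive error $O(n)$ in deterministic polynomial time.*

*Proof.* Put $\Lambda=\lceil\log n\rceil$. A *piece* is a rooted tree $P$ in $H$ with at most $2\Lambda$ vertices, all of whose non-roots are needy. Write $s_P$ for its subtree sizes. Its *price* is
$$c(P)=3|P|+\sum_{v\in P}\lceil\log s_P(v)\rceil+\begin{cases}\Lambda&\text{if its root is needy,}\\0&\text{otherwise.}\end{cases}$$
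Let $\mathrm{LP}$ be the minimum of $\sum_Pc(P)z_P$ subject to $z\ge0$ and $\sum_{P\ni v}z_P\ge1$ for every $v$.

**Step 1: $\mathrm{LP}$ is computable in polynomial time.** The dual programme has $n$ variables $y_v\ge0$ and constraints $\sum_{v\in P}y_v\le c(P)$. By the ellipsoid method (Grötschel et al., 1988), it suffices to minimise $c(P)-\sum_{v\in P}y_v$ over all pieces.

We use colour coding (Alon et al., 1995). In time $2^{O(\Lambda)}\operatorname{poly}(n)$, one can construct colourings of $\mathcal A$ with $2\Lambda$ colours such that every set of at most $2\Lambda$ arguments receives distinct colours in one of them.

Fix a colouring. Let $f(v,S)$ be the minimum of $\sum_{u\in P}(3+\lceil\log s_P(u)\rceil-y_u)$ over pieces rooted at $v$ that use each colour of $S$ once and no other colour. Values for single colours are immediate. For larger $S$, splitting off the subtree of one child gives
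$$f(v,S)=\min\big\{f(v,S_1)+f(u,S_2)+\lceil\log|S|\rceil-\lceil\log|S_1|\rceil\big\}.$$
Here $u$ ranges over the needy neighbours of $v$, and $(S_1,S_2)$ over the partitions of $S$ into two nonempty sets. This takes time $3^{2\Lambda}\operatorname{poly}(n)$, which is polynomial. The charge for a needy root is added at the end.

**Step 2: $\mathrm{LP}\le\mathrm{OPT}+O(n)$.** Start from an optimal forest. While possible, take a lowest vertex $v$ whose subtree has more than $\Lambda$ vertices. Select subtrees of its children with total size in $[\Lambda,2\Lambda)$, form a piece from them and a copy of $v$, and delete them from the forest. The trees left at the end are also pieces.

At most $n/\Lambda$ copies are made, and each adds $O(\Lambda)$ to the total price. Every original vertex occurs once, with a subtree no larger than before. The total price is thus at most $\mathrm{OPT}+O(n)$.

**Step 3: $\mathrm{OPT}\le\mathrm{LP}+3n$.** We first assign lengths within each piece $P$. Let $\Delta(v)$ be the sum of $1/s_P(u)$ over the ancestors $u$ of $v$, including $v$, and put
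$$\lambda_P(v)=\frac1{s_P(v)(1+\Delta(v))^2}\le1.$$
Along any upward path, these lengths sum to at most $\int_0^\infty(1+x)^{-2}dx=1$. Moreover, $\sum_v\Delta(v)=|P|$, so concavity of the logarithm gives
$$\sum_{v\in P}\log\frac1{\lambda_P(v)}\le\sum_{v\in P}\log s_P(v)+2|P|.\tag{4}$$

Let $z$ be optimal, and put $\mu_v=\sum_{P\ni v}z_P\ge1$. Give each piece with $z_P>0$ an independent exponential clock of rate $z_P$. The *owner* of $v$ is the piece containing $v$ with the smallest clock, and $t(v)$ is that clock. Then $t(v)$ is exponential with rate $\mu_v$, and a piece $P\ni v$ owns $v$ with probability $z_P/\mu_v\le z_P$.

Give $v$ the parent that it has in its owner, or make it a root if it is the root there. Along parents, $t$ never increases, and it stays constant only while the owner stays the same. So we obtain a support forest $T$, with subtree sizes $s(v)$. Put $w(v)=t(v)\lambda_P(v)$, where $P$ owns $v$.

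We claim that the sum of $w$ along the path from any $v$ to its root has expectation at most 2. The path splits into stretches with a common owner, whose clocks are $t_0>t_1>\cdots$. Stretch $i$ contributes at most $t_i$. Set $t_i=0$ if there is no such stretch.

Walk up the path and, at each vertex, reveal the clocks of all pieces containing it. At every moment, the current owner has the smallest clock revealed so far. At the next vertex, the owner changes exactly when the minimum of the newly revealed clocks is below $t_i$. If there are new clocks, their minimum is exponential conditionally on the past. Its density is decreasing, so its mean, given that it is below $t_i$, is at most $t_i/2$. Thus $\mathbb E\,t_{i+1}\le\mathbb E\,t_i/2$. As $\mathbb E\,t_0\le1$, the claim follows.

Summing the claim over $v$ gives $\mathbb E\sum_vw(v)s(v)\le2n$. Since $\log x\le x$,
$$\mathbb E\sum_v\log s(v)\le2n+\mathbb E\sum_v\log\frac1{w(v)}.$$
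An exponential variable $t$ of rate $\mu$ satisfies $\mathbb E\log(1/t)\le\log\mu+1\le\mu+1$. Also, $\sum_v\mu_v=\sum_Pz_P|P|$. Together with (4), these facts yield
$$\mathbb E\sum_v\log s(v)\le3n+\sum_Pz_P\Big(3|P|+\sum_{v\in P}\log s_P(v)\Big).$$
Finally, the expected number of needy roots is at most the sum of $z_P$ over pieces with a needy root. So the expected cost of $T$ is at most $\mathrm{LP}+3n$. ∎

**Corollary 1.** *There is $c_3$ such that $N_2$ and $N_3$ can be approximated within $2^{c_3n}$ in deterministic polynomial time, on all frameworks and labellings.*

*Proof.* Output 0 in the unsolvable cases identified above. Otherwise, compute $n!\,2^{-\lfloor\mathrm{LP}\rfloor}$ for each component, with $n$ the size of that component, and multiply the results. Components with one argument are counted directly. Propositions 3 and 4 bound the error. ∎

### 3.3 Reduction 4: Attack removal

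Under attack removal, the two extremes cannot be told apart. A labelling may leave almost all of the $\log n!$ bits of the order undetermined, or it may fix almost all of them.

**Proposition 5.** *For every $\varepsilon>0$, it is NP-hard to distinguish $N_4\ge(n!)^{1-\varepsilon}$ from $1\le N_4\le(n!)^{\varepsilon}$.*

*Proof.* We may assume $\varepsilon<1/2$. Put $\delta=\varepsilon/5$, and take a hypergraph $(V,E)$ from (K3), with weights $w_v$ and $E\ne\emptyset$. Put $h=|V|+|E|$ and $g=\lceil(2h+1)/\delta\rceil$.

**Step 1: Construction.** Create two **undec** arguments $z,z'$ in mutual attack, and an **in** argument $m_0$. Then add $R$ *phases*, with $R$ fixed below. Phase $t$ contains

- for each $v\in V$, a group of $\lfloor w_vg\rfloor+1$ **in** arguments called *items*, each attacking $m_{t-1}$;
- for each $v\in V$, an **undec** argument $x_{t,v}$, which is attacked by $z$ and attacks all items of $v$ in this phase;
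- for each $e\in E$, an **undec** argument $y_{t,e}$, attacked by $x_{t,v}$ for every $v\in e$;
- an **in** argument $m_t$, attacking every $y_{t,e}$.

Each phase has the same size $q\le(1+\delta)g$. Take $R=q^{\lceil1/\delta\rceil}$, so that $n=Rq+3$ and $q\le n^\delta$.

A set of vertices of weight at least $1-\delta$ has at least $(1-\delta)g\ge(1-2\delta)q$ items in a phase. Choosing one such set in every phase therefore gives at least $(1-3\delta)n$ items, for large $n$.

No argument is **out**. So an order is a solution exactly when it removes every attack involving an **in** argument and leaves every **undec** argument an **undec** attacker. Explicitly, the conditions are as follows:

1. $z\simeq z'$, and $z\succeq x_{t,v}$ for all $t,v$;
2. $m_{t-1}\succ a\succ x_{t,v}$ for each item $a$ of $v$ in phase $t$;
3. for all $t,e$, some $v\in e$ satisfies $x_{t,v}\succeq y_{t,e}$, and $y_{t,e}\succ m_t$.

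**Step 2: Many solutions from a light cover.** Let $S$ be any vertex cover. Place $z\simeq z'$ first, followed by $m_0$. For $t=1,\dots,R$ in turn, place the items of $S$ in phase $t$, then the $x_{t,v}$ with $v\in S$, then all $y_{t,e}$, and then $m_t$. After $m_R$, place all remaining items in an arbitrary linear order, and finally the remaining $x_{t,v}$.

Conditions 1–3 hold, so the instance is solvable. If $S$ has weight at most $\delta$, then at least $(1-3\delta)n$ items are ordered arbitrarily. This gives at least $\alpha=\lceil(1-3\delta)n\rceil!$ solutions.

**Step 3: Few uninformative solutions.** In any solution, condition 3 makes $S_t=\{v:x_{t,v}\succ m_t\}$ a vertex cover for each $t$. The solution is informative if some $S_t$ has weight below $1-\delta$.

Consider an uninformative solution. Let $Y_t$ be the set of items of $S_t$ in phase $t$, and put $Y=\bigcup_tY_t$. Then $|Y|\ge(1-3\delta)n$. All of $Y_t$ lies strictly between $m_{t-1}$ and $m_t$. So every linear refinement lists $Y_1$ before $Y_2$, lists $Y_2$ before $Y_3$, and so on. For fixed $Y$, the number of such linear orders is
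$$\frac{n!}{|Y|!}\prod_t|Y_t|!\le n^{n-|Y|}q^{|Y|}\le n^{4\delta n}.$$
Allowing for the choice of $Y$ and for the tie bits gives $\beta=4^nn^{4\delta n}$. For large $n$, we have $\alpha\ge(n!)^{1-\varepsilon}$ and $\beta\le(n!)^\varepsilon$. ∎

Zaninotto et al. also represent a solution by its *preference function*, which records for each attack $(a,b)$ whether $b\succ a$. The same gap holds for these functions, on frameworks that are no longer sparse.

**Corollary 2.** *Proposition 5 remains true if $N_4$ is replaced by the number of distinct preference functions of solutions.*

*Proof.* To the construction above, add $k=\lceil\delta n\rceil$ **out** arguments, each attacked by $m_0$ and attacking every item. Let $n'=n+k$.

In Step 2, place the new arguments in a fixed strict order below $m_R$, and put each remaining item into any of the $k+1$ gaps. Different choices give solutions with different preference functions. A yes-instance thus has at least $k^{(1-3\delta)n}$ such functions.

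Conversely, every solution restricts to a solution of the old instance. Each new argument can be inserted into an order in at most $2n'$ ways. A no-instance thus has at most $\beta(2n')^k$ solutions, and at most that many functions. Taking $\delta$ small enough gives the stated bounds in terms of $n'$. ∎

The constructions also rule out sampling, for all four reductions.

**Corollary 3.** *Let $i\in\{1,2,3,4\}$. Unless NP = RP, no randomised polynomial-time algorithm outputs, on every solvable instance, an order whose distribution is within total variation distance $1/2$ of the uniform distribution on the solutions under Reduction $i$.*

*Proof.* Run such an algorithm on the instance from Proposition 1, 2 or 5, and accept if it returns an informative solution. A no-instance is never accepted. A yes-instance is accepted with probability at least $1/2-\beta/\alpha=1/2-o(1)$. ∎

## 4 Related and Future Work

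The closest work is that of Zaninotto et al. (2026), whose model we use and whose decision procedures give the upper bounds for Reductions 1 and 4. Mahesar et al. (2024) generate sets of preferences for a given extension. Sadowski and Chudziak (2026) ask whether some audience realises prescribed extensions. Counting problems in argumentation have mainly concerned the extensions of a fixed framework (Baroni et al., 2010). We know of no earlier bounds on approximating the number of preference orders that explain a labelling.

Outside argumentation, the natural comparison is with linear extensions. Counting them exactly is #P-complete (Brightwell and Winkler, 1991), but they admit the approximation algorithms mentioned in the introduction. Our solution sets differ in two ways: an argument needs only one of several attackers to be sufficiently preferred, and ties can sustain cycles. Disjunctive conditions of this kind appear in scheduling as AND/OR precedence constraints (Möhring et al., 2004). Berendsohn (2025) studies sorting under related constraints, which does not require estimating the number of feasible orders.

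Several of our tools have earlier sources. Making the solutions that encode a good optimum outnumber all others is a technique of Jerrum et al. (1986). Recording differences of ranks in Proposition 3 adapts the transfer map of Stanley (1986). Assigning each element to the first sampled set that contains it follows Kleinberg and Tardos (2002) and the exponential clocks of Buchbinder et al. (2013).

Some questions remain open. For Reductions 1, 2 and 3, our bounds do not determine the best constant in the exponent. The algorithm of Corollary 1 is polynomial but impractical, and a combinatorial replacement would be useful. It would also be worth identifying classes of frameworks on which solutions can be counted accurately and sampled, since these would support Bayesian elicitation.

## 5 Conclusions

The four reductions all have a polynomial-time existence problem under the complete semantics, but they differ once solutions are counted. Unless P = NP, the best additive error for $\log N_i$ in polynomial time is $\Theta(n)$ for Reductions 2 and 3, and $\Theta(n\log n)$ for Reductions 1 and 4. For attack removal, the existence test already yields the best possible worst-case estimate to leading order: it is NP-hard to tell whether a labelling nearly determines the preferences or leaves them nearly free.

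## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.
- N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM* 42, 1995.
- L. Amgoud and C. Cayrol. Inferring from inconsistency in preference-based argumentation frameworks. *Journal of Automated Reasoning* 29, 2002.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.
- P. Baroni, P. E. Dunne and M. Giacomin. On extension counting problems in argumentation frameworks. *COMMA*, 2010.
- B. A. Berendsohn. Optimal antimatroid sorting. *ESA*, 2025.
- G. Brightwell and P. Winkler. Counting linear extensions. *Order* 8, 1991.
- N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
- M. Caminada. On the issue of reinstatement in argumentation. *JELIA*, 2006.
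- I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34, 2005.
- P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.
- M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM* 38, 1991.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43, 1986.
- S. Kaci, L. van der Torre and S. Villata. Preference in abstract argumentation. *COMMA*, 2018.
- J. Kahn and J. H. Kim. Entropy and sorting. *Journal of Computer and System Sciences* 51, 1995.
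- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* 49, 2002.
- D. E. Knuth. *The Art of Computer Programming, Volume 3*, second edition. Addison-Wesley, 1998.
- Q. Mahesar, N. Oren and W. W. Vasconcelos. An extension-based approach for computing and verifying preferences in abstract argumentation. arXiv:2403.17653, 2024.
- R. H. Möhring, M. Skutella and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing* 33, 2004.
- A. Sadowski and J. A. Chudziak. From contexts to values: context-dependent defeat in abstract argumentation. arXiv:2608.15536, 2026.
- R. P. Stanley. Two poset polytopes. *Discrete & Computational Geometry* 1, 1986.
- A. Zaninotto, B. Yun, N. Oren and S. Vesic. On the existence of an inverse solution for preference-based reductions in argumentation. arXiv:2604.22958, 2026.
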